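# AN ELEMENTARY PROOF OF THE ADAPTIVE RISK BOUND FOR LÉVY DRIVEN STOCHASTIC CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)=\int_0^t a(t-s)dZ(s)$, where $Z$ is a centered pure jump Lévy process with unit variance and a finite eighth moment, and $a\in\mathbb L^2(\mathbb R^+)\cap\mathbb L^8(\mathbb R^+)$. Comte and Genon-Catalot proved an oracle inequality for a penalized trigonometric projection estimator of $a^2$, built from $N\ge3$ independent paths on $[0,T]$. Their proof uses truncation and Talagrand's inequality. We give a short, self-contained proof that needs neither, for the same estimator, penalty and assumptions. A single random variable controls the stochastic errors in all dimensions, which reduces the problem to an elementary bound for an average of real random variables. The factor in front of the squared bias drops from $3$ to $1$.

**Mathematical Subject Classification (2010):** 62G05, 62M09, 60G51.

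**Keywords and phrases:** Lévy processes. Model selection. Oracle inequality. Projection estimators. Stochastic convolution. Symmetrization.

## 1. Introduction

This paper deals with the stochastic convolution

$$X(t)=\int_0^t a(t-s)\,dZ(s) \tag{1}$$

of an unknown deterministic kernel $a\in\mathbb L^2(\mathbb R^+)$ with a centered pure jump Lévy process $Z$ of unit variance. The data are $N$ independent copies $X_1,\dots,X_N$ of $X$ on a fixed interval $[0,T]$, and the function to be estimated is $g=a^2$.

Projection estimators of $g$ were introduced by Comte and Genon-Catalot (2021a) when $Z$ is a Brownian motion, and by Comte and Genon-Catalot (2021b) in the Lévy case. The main result of the latter paper, its Theorem 1, concerns the trigonometric basis. It states that a penalized choice of the dimension balances the squared bias against the penalty, up to a remainder of order $\log N/N$, provided that $Z$ has an eighth moment and $a\in\mathbb L^8(\mathbb R^+)$.

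Their proof is the only one we know of. It introduces two empirical processes indexed by the unit balls of the projection spaces and truncates both at a level of order $\sqrt{N/\log N}$. The unbounded parts are treated with Kunita's inequality. The bounded parts are treated with Talagrand's inequality (see Klein and Rio (2005)), one dimension at a time, and the resulting bounds are summed.

We show that no theory of empirical processes is needed. Our starting point is that the stochastic error in dimension $m$ is at most a constant times $m^2W/(NT)$, where the random variable $W$ *does not depend on $m$*. The penalty is also proportional to $m^2/(NT)$, so all dimensions are handled at once by comparing $W$ with one threshold. Moreover, $W$ is a time average of squared errors of ordinary sample means. By Jensen's inequality, it suffices to make the comparison at each fixed time. The only exponential estimate this requires is $\cosh x\le e^{x^2/2}$.

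The tools around this reduction are known, and we prove them in the form we use.

- The pathwise bound rests on integration by parts and Bessel's inequality. Comte and Genon-Catalot (2021b, Proposition 4) use the same computation in expectation.
- Penalized selection follows Barron *et al.* (1999). We compare two nested dimensions by a two-case argument of the kind used for the method of Lepskii (1990). See Mathé and Pereverzev (2003) for that method with a noise bounded in norm.
- The bound for sample means combines symmetrization with the inequality of Hoeffding (1963) for random signs. This device is classical for self-normalized sums, see Efron (1969) and especially Panchenko (2003).

Section 2 sets out the assumptions. Section 3 defines the estimators and states the pathwise bound. Section 4 states the adaptive result, together with a version in which the penalty is estimated. Section 5 is devoted to remarks and Section 6 to proofs. The moments of $X(t)$ are computed in Section 7.

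## 2. Lévy driven moving averages

The Lévy process $Z$ has Lévy density $n$ and satisfies

$$\mathbb Ee^{iuZ(t)}=e^{t\psi(u)},\qquad \psi(u)=\int_{\mathbb R}(e^{iux}-1-iux)\,n(x)dx .$$

The kernel $a$ always belongs to $\mathbb L^2(\mathbb R^+)$. We keep the labels of Comte and Genon-Catalot (2021b) for the assumptions:

**[H1]** $\ \int_{\mathbb R}x^2n(x)dx=1$.

**[H2]($p$)** $\ k_{2p}:=\int_{\mathbb R}x^{2p}n(x)dx<+\infty$.

**[H3]($q$)** $\ \int_0^{+\infty}g^q(s)ds<+\infty$.

Under [H1], (1) is a stochastic integral with respect to a square integrable martingale, and the isometry gives

$$\mathbb EX^2(t)=G(t):=\int_0^tg(s)ds .$$

The process $X$ is continuous in quadratic mean, so it has a jointly measurable version. We work with any such version, for instance a càdlàg one when it exists. Set

$$v=\mathbb EX^4(T),\qquad w=\sup_{0\le t\le T}\mathbb EX^8(t).$$

The only other property of the model that we use is the following standard one, proved in Section 7.

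**Proposition 1.** *Under* [H1], [H2](4) *and* [H3](4), *we have $w<+\infty$, and $\mathbb EX^4(t)\le v$ for all $t\in[0,T]$.*

## 3. Projection estimators on a fixed space

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$, and $\|\cdot\|_T$, $\langle\cdot,\cdot\rangle_T$ for the norm and scalar product of $\mathbb L^2([0,T])$. Under [H3](4), $g$ belongs to $\mathbb L^1(\mathbb R^+)\cap\mathbb L^4(\mathbb R^+)$, hence to $\mathbb L^2(\mathbb R^+)$. The trigonometric basis is given on $[0,T]$ by

$$\varphi_0(t)=\frac1{\sqrt T},\qquad \varphi_{2l-1}(t)=\sqrt{\frac2T}\cos\frac{2\pi lt}{T},\qquad \varphi_{2l}(t)=\sqrt{\frac2T}\sin\frac{2\pi lt}{T},\qquad l\ge1,$$

and is extended by $0$ outside $[0,T]$. With $\widehat G(t)=N^{-1}\sum_{i=1}^NX_i^2(t)$, the coefficients of $g$ and their estimators are

$$\theta_j=\langle g,\varphi_j\rangle_T,\qquad \widetilde\theta_j=\varphi_j(T)\widehat G(T)-\langle\varphi_j',\widehat G\rangle_T. \tag{2}$$

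The projection of $g$ in dimension $m$ and its estimator are

$$g_m=\sum_{j=0}^{m-1}\theta_j\varphi_j,\qquad \widetilde g_m=\sum_{j=0}^{m-1}\widetilde\theta_j\varphi_j ,$$

with $g_0=\widetilde g_0=0$. Define a process $D$, a probability measure $\mu$ on $[0,T]$ and a random variable $W$ by

$$D=\widehat G-G,\qquad \mu(dt)=\frac1{11}\,\delta_T(dt)+\frac{10}{11}\,\frac{dt}T,\qquad W=\int_{[0,T]}ND^2(t)\,\mu(dt). \tag{3}$$

**Proposition 2.** *Assume* [H1], [H2](4) *and* [H3](4). *Almost surely, for all $m\ge0$,*

$$V_m:=\|\widetilde g_m-g_m\|^2\le22\,\frac{m^2}{NT}\,W. \tag{4}$$

Since $N\mathbb ED^2(t)=\operatorname{Var}X^2(t)\le v$, we have $\mathbb EW\le v$. Taking expectations in (4) thus recovers the known variance bound of order $vm^2/(NT)$. For model selection, we use (4) before taking expectations.

## 4. Adaptation

Let $\mathcal M_N$ be the set $\{m\in\mathbb N:\ m^2\le NT\}$, or any nonempty deterministic subset of it, such as its odd elements. The selected dimension is

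$$\widetilde m=\arg\min_{m\in\mathcal M_N}\left\{-\|\widetilde g_m\|^2+\operatorname{pen}(m)\right\},\qquad \operatorname{pen}(m)=\kappa\log N\,\frac{m^2}{NT}\,\mathbb EX^4(T), \tag{5}$$

where ties are broken in any measurable way.

**Theorem 1.** *Assume $N\ge3$,* [H1], [H2](4) *and* [H3](4). *For all $\kappa\ge\kappa_0:=528$, the trigonometric projection estimator selected by (5) satisfies*

$$\mathbb E\|\widetilde g_{\widetilde m}-g\|^2\le\inf_{m\in\mathcal M_N}\left(\|g_m-g\|^2+\frac52\operatorname{pen}(m)\right)+C\,\frac{\log N}N, \tag{6}$$

*where $C=396\,w/v$ (and $C=0$ if $v=0$).*

This implies Theorem 1 of Comte and Genon-Catalot (2021b), which has the factors $3$ and $4$ in place of $1$ and $5/2$, and whose proof gives $\kappa_0=4864\pi^2$. Subtracting $\int_T^{+\infty}g^2(s)ds$ from both sides shows that (6) also holds for the norm $\|\cdot\|_T$.

These authors also mention, without proof, that $v$ may be replaced in the penalty by $\widehat v=N^{-1}\sum_{i=1}^NX_i^4(T)$. Our argument gives this in a few more lines.

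**Corollary 1.** *Under the assumptions of Theorem 1, let $\kappa\ge2\kappa_0$ and select the dimension with the penalty $\widehat{\operatorname{pen}}(m)=\kappa\,\widehat v\,m^2\log N/(NT)$. Then the risk of the resulting estimator is bounded by the right-hand side of (6), with $C=660\,w/v$ (and $C=0$ if $v=0$).*

## 5. Concluding remarks

The error $\widetilde g_m-g_m$ is the image of the single function $D\in\mathbb L^2(\mu)$ under a linear map whose squared operator norm is at most $22m^2/T$. The penalty (5) already grows like this bound. There is thus no need to exploit any averaging between coefficients, and this is why a one-dimensional deviation inequality suffices.

The Lévy structure enters only through the identity $\mathbb EX^2(t)=G(t)$ and Proposition 1. Like the original theorem, our result is restricted to the trigonometric basis and makes no claim that the order of the penalty is optimal. The value of $\kappa_0$ also remains far above the value $\kappa=0.2$ used in the simulations of Comte and Genon-Catalot (2021b).

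## 6. Proofs

### 6.1. Proof of Proposition 2

As $\mathbb EW\le v<+\infty$, the function $D$ is almost surely in $\mathbb L^2([0,T])$. Since $G$ is absolutely continuous and $G(0)=0$, integration by parts gives $\theta_j=\varphi_j(T)G(T)-\langle\varphi_j',G\rangle_T$. Hence, by (2),

$$\widetilde\theta_j-\theta_j=\varphi_j(T)D(T)-\langle\varphi_j',D\rangle_T .$$

The case $m=0$ is trivial, so let $m\ge1$. We have $\sum_{j<m}\varphi_j^2(T)\le(2m-1)/T\le m^2/T$. Moreover, $\varphi_0'=0$, and $\varphi_1',\dots,\varphi_{m-1}'$ are orthogonal in $\mathbb L^2([0,T])$ with norms $2\pi\lceil j/2\rceil/T\le\pi m/T$. Bessel's inequality and $\pi^2\le10$ therefore yield

$$V_m=\sum_{j<m}(\widetilde\theta_j-\theta_j)^2\le\frac{2m^2}{T}D^2(T)+\frac{2\pi^2m^2}{T^2}\|D\|_T^2\le22\,\frac{m^2}{NT}\,W.\qquad\square$$

### 6.2. Proof of Theorem 1

If $v=0$, then $X(t)=0$ almost surely for each $t\le T$, and $g=0$ almost everywhere on $[0,T]$. All the $\widetilde g_m$ and $g_m$ vanish, and (6) is trivial. We assume from now on that $v>0$.

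We use two lemmas, proved below. The first is deterministic, and the second involves only real random variables.

**Lemma 1.** *Let $p:\mathcal M_N\to[0,+\infty)$, and let $\widehat m$ minimize $-\|\widetilde g_m\|^2+p(m)$ over $\mathcal M_N$. For any $m\in\mathcal M_N$, setting $m'=\max(m,\widehat m)$,*

$$\|\widetilde g_{\widehat m}-g\|^2\le\|g_m-g\|^2+\frac52\,p(m)+\frac12\big(4V_{m'}-p(m')\big).$$

**Lemma 2.** *Let $U_1,\dots,U_N$ be i.i.d. nonnegative random variables with $\mathbb EU_1^2\le v$ and $\mathbb EU_1^4\le w$. Then $S=N^{-1/2}\sum_{i=1}^N(U_i-\mathbb EU_i)$ satisfies*

$$\mathbb E\big(S^2-6v\log N\big)_+\le\frac{8v}N+\frac wv\,\frac{\log N}N .$$

Recall that $\kappa\ge528=88\times6$. By (4), for every $m'\in\mathcal M_N$,

$$4V_{m'}-\operatorname{pen}(m')\le\frac{(m')^2}{NT}\,\big(88W-\kappa v\log N\big)\le88\,(W-6v\log N)_+,$$

because $(m')^2\le NT$. Lemma 1 then gives, for every $m\in\mathcal M_N$,

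$$\|\widetilde g_{\widetilde m}-g\|^2\le\|g_m-g\|^2+\frac52\operatorname{pen}(m)+44\,(W-6v\log N)_+. \tag{7}$$

By Proposition 1, Lemma 2 applies for each $t\in[0,T]$ to $U_i=X_i^2(t)$, for which $S^2=ND^2(t)$. As $\mu$ is a probability measure, Jensen's inequality and Fubini's theorem give

$$\mathbb E(W-6v\log N)_+\le\int_{[0,T]}\mathbb E\big(ND^2(t)-6v\log N\big)_+\,\mu(dt)\le9\,\frac wv\,\frac{\log N}N. \tag{8}$$

The last step also uses $v^2\le w$ and $\log N\ge1$. Taking expectations in (7) and minimizing over $m$ proves (6), since $44\times9=396$. $\square$

**Proof of Lemma 1.** Set $b_k=\|g_k-g\|^2=\|g\|^2-\sum_{j<k}\theta_j^2$. By Pythagoras' theorem, $\|\widetilde g_{\widehat m}-g\|^2=b_{\widehat m}+V_{\widehat m}$. In each of the two cases below, we use the definition of $\widehat m$ and the inequality $(x+y)^2\le2x^2+2y^2$.

If $\widehat m\ge m$, then

$$p(\widehat m)-p(m)\le\sum_{m\le j<\widehat m}\widetilde\theta_j^2\le2(b_m-b_{\widehat m})+2V_{\widehat m}.$$

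Rearranging gives $b_{\widehat m}+V_{\widehat m}\le b_m+\frac12p(m)+\frac12\big(4V_{\widehat m}-p(\widehat m)\big)$.

If $\widehat m<m$, then $\sum_{\widehat m\le j<m}\widetilde\theta_j^2\le p(m)-p(\widehat m)\le p(m)$, so that

$$b_{\widehat m}-b_m=\sum_{\widehat m\le j<m}\theta_j^2\le2p(m)+2(V_m-V_{\widehat m}).$$

Hence $b_{\widehat m}+V_{\widehat m}\le b_m+2p(m)+2V_m=b_m+\frac52p(m)+\frac12\big(4V_m-p(m)\big)$. $\square$

**Proof of Lemma 2.** Let $(U_i')$ be an independent copy of $(U_i)$, and let $(\varepsilon_i)$ be i.i.d. uniform signs, independent of both. Set

$$d_i=U_i-U_i',\qquad R=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_id_i,\qquad Q=\frac1N\sum_{i=1}^Nd_i^2 .$$

We have $\mathbb EQ=2\operatorname{Var}U_1\le2v$. Since $|d_1|\le\max(U_1,U_1')$, we also have $\operatorname{Var}Q\le\mathbb Ed_1^4/N\le2w/N$.

The variable $S$ is the conditional expectation of $N^{-1/2}\sum_id_i$ given $(U_i)$. This normalized sum has the same law as $R$, because the $d_i$ are independent and symmetric. Jensen's inequality for the convex function $x\mapsto(x^2-6v\log N)_+$ thus gives

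$$\begin{aligned}\mathbb E(S^2-6v\log N)_+&\le\mathbb E(R^2-6v\log N)_+\\&\le\mathbb E(R^2-2Q\log N)_++2\log N\;\mathbb E(Q-3v)_+ .\end{aligned} \tag{9}$$

For the first term, we condition on $d=(d_i)$. If $Q=0$, then $R=0$ and there is nothing to bound. Otherwise, for all real $\lambda$,

$$\mathbb E(e^{\lambda R}\mid d)=\prod_{i=1}^N\cosh\big(\lambda d_i/\sqrt N\big)\le e^{\lambda^2Q/2}.$$

Markov's inequality with $\lambda=\pm\sqrt x/Q$ yields $\mathbb P(R^2>x\mid d)\le2e^{-x/(2Q)}$ for $x>0$. Therefore

$$\mathbb E\big[(R^2-2Q\log N)_+\mid d\big]\le\int_{2Q\log N}^{+\infty}2e^{-x/(2Q)}dx=\frac{4Q}N,$$

and the first term in (9) is at most $8v/N$.

For the second term, we use

$$(y-c)_+\le\frac{y^2}{4c},\qquad y\in\mathbb R,\ c>0, \tag{10}$$

which follows from $(y-2c)^2\ge0$. It gives

$$\mathbb E(Q-3v)_+\le\mathbb E(Q-\mathbb EQ-v)_+\le\frac{\operatorname{Var}Q}{4v}\le\frac w{2vN}.$$

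Inserting the two bounds in (9) proves the lemma. $\square$

### 6.3. Proof of Corollary 1

Again we may assume $v>0$. Lemma 1 is deterministic, so it applies to $p=\widehat{\operatorname{pen}}$. As $\kappa\ge88\times12$, the new estimator satisfies (7) with $\widehat{\operatorname{pen}}(m)$ in place of $\operatorname{pen}(m)$ and with last term

$$44\,(W-12\widehat v\log N)_+\le44\Big[(W-6v\log N)_++12\log N\,\Big(\frac v2-\widehat v\Big)_+\Big].$$

By (10) with $y=v-\widehat v$ and $c=v/2$,

$$\mathbb E\Big(\frac v2-\widehat v\Big)_+\le\frac{\operatorname{Var}\widehat v}{2v}\le\frac w{2vN}.$$

The result follows from (8) and $\mathbb E\,\widehat{\operatorname{pen}}(m)=\operatorname{pen}(m)$, since $44\times(9+6)=660$. $\square$

## 7. Appendix: moments of $X(t)$

**Proof of Proposition 1.** We start from the classical formula (see Rajput and Rosiński (1989))

$$\mathbb E\exp\Big(i\int_0^tf(s)dZ(s)\Big)=\exp\int_0^t\psi(f(s))ds,\qquad f\in\mathbb L^2([0,t]).$$

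For step functions, it follows from the independence and stationarity of the increments of $Z$. It extends by density, because both sides are continuous in $f\in\mathbb L^2([0,t])$. For the left side, this is due to the isometry. For the right side, [H1] gives $|\psi'(u)|\le|u|$, hence $|\psi(x)-\psi(y)|\le(|x|+|y|)|x-y|$.

Consequently,

$$\mathbb Ee^{iuX(t)}=\exp\int_0^t\!\!\int_{\mathbb R}\big(e^{iua(s)x}-1-iua(s)x\big)\,n(x)dx\,ds .$$

For $2\le r\le8$, the inequality $|y|^r\le y^2+y^8$ shows that

$$\int_0^T\!\!\int_{\mathbb R}|a(s)x|^r\,n(x)dx\,ds\le K:=G(T)+k_8\int_0^Tg^4(s)ds<+\infty .$$

By dominated convergence, the characteristic function of $X(t)$ is of class $C^8$ for every $t\le T$. Thus $X(t)$ has an eighth moment, and its cumulants are $c_1(t)=0$ and

$$c_r(t)=\int_0^t\!\!\int_{\mathbb R}(a(s)x)^r\,n(x)dx\,ds\in[-K,K],\qquad2\le r\le8 .$$

The eighth moment is a fixed polynomial in these cumulants, so $w<+\infty$. Finally,

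$$\mathbb EX^4(t)=3c_2^2(t)+c_4(t)=3G^2(t)+k_4\int_0^tg^2(s)ds$$

is nondecreasing in $t$, hence at most $v$ on $[0,T]$. $\square$
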